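# Exploration with Few Policy Updates: A Lower Bound and a Nearly Matching Algorithm for Rich-Observation RL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how often an agent exploring a Block MDP of horizon $H$ must retrain the early layers of its policy. The MusIK algorithm of Mhammedi, Foster and Rakhlin retrains the whole prefix for each new layer, making $H(H-1)/2$ layer updates. The variant in their experiments trains each layer once, but has no general guarantee. We show that the number of updates needed for polynomial sample complexity is $H\exp((\log H)^{1/2+o(1)})$. Our main result is a lower bound: every such learner makes $He^{\Omega(\sqrt{\log H})}$ updates, even in tabular MDPs and with unlimited computation. We complement it with an oracle-efficient algorithm that retains MusIK's coverage guarantee and $1/\varepsilon^2$ rate using $He^{O(\sqrt{\log H\log\log H})}$ updates.

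## 1 Introduction

An agent exploring a long task often discovers late in an episode that an early decision mattered. To act on this, it must retrain and redeploy the part of its policy that made the decision. With high-dimensional observations each such step typically means fitting a model, so it is natural to ask how many are needed.

We study this question in the Block MDP, where a few latent states generate rich observations (Du et al., 2019). Mhammedi, Foster and Rakhlin (2023), henceforth MFR, describe two approaches.

1. *Full backward passes.* MusIK refits every earlier layer whenever it advances. It provably learns a policy cover, using quadratically many fits.
2. *No backward passes.* MusIK.comp, used in their experiments, fits each layer once. It relies on a composability property that can fail.

This leaves open whether nearly linearly many fits could suffice in general.

**Our contributions.** We prove that no sample-efficient learner can use only $H\,\mathrm{polylog}(H)$ layer updates. We also show that $H^{1+o(1)}$ updates suffice. Our two bounds on the number of updates per layer agree up to a factor $O(\sqrt{\log\log H})$ in the exponent.

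| | Layer updates | Episodes |
|---|---|---|
| MusIK | $H(H-1)/2$ | $\mathrm{poly}/\varepsilon^2$ |
| MusIK.comp | $H-1$ | no general guarantee |
| **Theorem 3.1(a)** | at least $He^{\Omega(\sqrt{\log H})}$ | if polynomial |
| **Theorem 3.2(a)** | $He^{O(\sqrt{\log H\log\log H})}$ | $\mathrm{poly}/\varepsilon^2$ |
| **Theorem 3.1(b)** | if $H\,\mathrm{polylog}(H)$ | at least $(SA)^{\Omega(\log H/\log\log H)}$ |
| **Theorem 3.2(b)** | $O(H\log^2H)$ | $(SA)^{O(\log H/\log\log H)}/\varepsilon^2$ |

*Table 1: Cost of learning a policy cover with $S$ latent states and $A$ actions. Episode bounds omit logarithmic factors.*

**Organization.** Section 2 defines the model and Section 3 gives the algorithm and main results. Section 4 explains the constructions, and Section 5 discusses limitations. The remaining proofs are in the appendix.

## 2 Problem Setting

A Block MDP has latent states $\mathcal S=\mathcal S_1\sqcup\dots\sqcup\mathcal S_H$, with $|\mathcal S|=S$, and $A$ actions. The latent state evolves as $s_{t+1}\sim T(\cdot\mid s_t,a_t)$, and the agent sees only an emission $x_t\sim q(\cdot\mid s_t)$. An unknown decoder $\phi_\star$ satisfies $\phi_\star(x_t)=s_t$. It belongs to a known finite class $\Phi$ of maps from observations to $[S]$. The MDP is *tabular* if $x_t=s_t$ and $\Phi$ contains only the identity.

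**Reward-free exploration.** Let $d^\pi(s)$ be the probability that policy $\pi$ visits $s$. Following MFR, a set $\Psi$ is an *$(\alpha,\varepsilon)$-policy cover* for layer $h$ if
$$\max_{\pi\in\Psi}d^\pi(s)\ge\alpha\max_\pi d^\pi(s)\quad\text{for all }s\in\mathcal S_h\text{ with }\max_\pi d^\pi(s)\ge\varepsilon .$$

**Layer updates.** A *rule* maps observations to distributions over actions.

**Definition 2.1.** A learner of *capacity* $K$ keeps a *library* of at most $K$ rules for each layer. The initial libraries are arbitrary.

- During an episode, before seeing $x_t$, it selects a rule from library $t$. The selection may depend on everything seen so far, including the current episode. The rule is then applied to $x_t$.
- Between episodes, it may *update* layers. One update replaces one library by any $K$ or fewer rules, computed in any way from all the data.

Both restrictions are needed for updates to matter. An unlimited library could hold every rule, and selection after seeing $x_t$ would let $A$ constant rules imitate any policy.

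The definition includes MusIK's non-Markovian policies, which pass an index from each layer to the next. MusIK has capacity $SH$, and each of its regressions is one update.

A learner has *budget* $n$ if its number of episodes, its capacity, and the number of policies it outputs per layer are all at most $n$. Output policies need not be built from library rules.

### 2.1 Preliminaries

Our algorithm uses MusIK's log-loss oracle, with a general finite label set $\mathcal Y$. Given samples $(y,x,x')$, the oracle returns $(\hat f,\hat\phi)$ maximizing $\sum\log f(y\mid\phi(x),\phi(x'))$ over $f:[S]^2\to\Delta(\mathcal Y)$ and $\phi\in\Phi$.

We use the standard Hellinger bound for maximum likelihood (see Chen et al., 2022, Proposition E.2, also used by MFR). Suppose the $n$ samples are i.i.d. and $y$ has conditional law $f_\star(\cdot\mid\phi_\star(x),\phi_\star(x'))$. Then, with probability at least $1-\delta$,
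$$\mathbb E\Big\|\sqrt{\hat f(\cdot\mid\hat\phi(x),\hat\phi(x'))}-\sqrt{f_\star(\cdot\mid\phi_\star(x),\phi_\star(x'))}\Big\|_2^2\le\varepsilon_{\rm stat}^2,\tag{1}$$
where $\varepsilon_{\rm stat}^2=O\big((S^2|\mathcal Y|\log(n|\mathcal Y|)+\log(|\Phi|/\delta))/n\big)$.

## 3 Layer Updates: Algorithm and Main Results

### 3.1 Challenges and Related Work

HOMER (Misra et al., 2020), MusIK, and the episodic algorithm of Rohatgi and Foster (2025) run a backward pass for each target layer. The tabular algorithm of Barnea et al. (2026) likewise replans the whole prefix in each of $H$ phases. As written, these methods make at least quadratically many updates.

The closest lower bounds concern *deployments*, each of which may change all layers at once. Huang et al. (2022) and Barnea et al. (2026) show that $\widetilde\Omega(H)$ deployments are needed. Their combination-lock arguments cannot give a superlinear bound here, since a lock can be opened by updating each layer once. The switching-cost bounds of Bai et al. (2019) and Qiao et al. (2022) charge for moving between deterministic policies, which is free within our libraries. We know of no earlier superlinear lower bound, or subquadratic upper bound, for layer updates.

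A natural way to save updates is hierarchical rebuilding in the style of Bentley and Saxe (1980). With $J$ levels it makes $O(JH^{1+1/J})$ updates, but loses a factor $\mathrm{poly}(S,A)$ in coverage at every level. This suggests that polynomial sample complexity requires $H^{1+\Omega(1)}$ updates, which turns out to be false. A learner may get stuck, repair the prefix, and explore the same stretch again. Our algorithm exploits such repetition, and our lower bound shows what it must cost.

### 3.2 The NestEx Algorithm

NestEx ("nested exploration") plans in a learned tabular model, as in Du et al. (2019). It borrows HOMER's contrastive objective, the one-step-back argument of Agarwal et al. (2020) and Uehara et al. (2022), and the termination of poorly explored states used by Kearns and Singh (2002) and MFR. Its new ingredient is the repetition step.

Given integers $J,m\ge1$ and an accuracy $\varepsilon$, set
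$$B=\lceil H^{1/J}\rceil,\quad M=m^J,\quad Z=MSA,\quad\lambda=Z^{1/m},\quad\Lambda=4Bm\lambda,$$
$$\gamma=\frac{\varepsilon}{8S\Lambda^J},\qquad\eta_j=\Lambda^jS\gamma .$$
The sample size $n$ is specified in Lemma C.1.

**Probes.** A *probe* $v$ at layer $t$ has a roll-in policy for layers $1,\dots,t-1$. Let $\mathbb Q_v$ be the law of $(x,a,x')=(x_t,a_t,x_{t+1})$ under this roll-in followed by a uniform action. Let $\rho_v$ and $\rho'_v$ be the laws of $x$ and $x'$. Creating $v$ takes two steps.

1. Let $\bar\rho$ be the uniform mixture of $\rho_v$ and the laws $\rho_u'$ of all existing probes $u$ at layer $t-1$. Draw $n$ transitions $(x,a,x')$ with $x\sim\bar\rho$ and $a$ uniform. With probability $1/2$, label a transition $a$. Otherwise label it $\perp$ and replace $x'$ by an independent copy. Call the oracle and keep its decoder $\phi_v$.
2. Draw $n$ fresh samples from $\mathbb Q_v$, with empirical law $\widehat{\mathbb Q}_v$.

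A *port* is a triple $y=(v,i,a)$, identified with the event that $\phi_v(x)=i$ and the action is $a$. Under $\widehat{\mathbb Q}_v$, let $\hat p(y)$ be its probability and $\hat\rho_v(i)$ the probability that $\phi_v(x)=i$. For $\psi\in\Phi$, let $\hat T_\psi(\cdot\mid y)$ be the empirical law of $\psi(x')$ given $y$, chosen arbitrarily if $\hat p(y)=0$.

**Networks.** A *network* $\mathcal N$ on an interval of layers is a set of probes with a single *entry* probe at the first layer. Ports at the last layer are *exits*. Every other port is *wired* to a probe at the next layer that was created later.

A network defines a tabular model with states $(v,i)$:

- It starts at the entry $v$ with $i\sim\hat\rho_v$.
- At $(v,i)$, it *stops* with probability $b(v,i)=\min\{1,\gamma/\hat\rho_v(i)\}$.
- Otherwise an action selects a port $y$. If $y$ is wired to $v'$, the next state is $(v',i')$ with $i'\sim\hat T_{\phi_{v'}}(\cdot\mid y)$.

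Let $\hat d^\pi(y)$ be the probability of leaving through exit $y$. Let $\mathrm{stop}(\mathcal N)$ be the largest stopping probability of any policy.

A policy $\pi$ of this model can be run in the real MDP by following the wiring and ignoring stops. To *install* it, add the rules $x\mapsto\pi(v,\phi_v(x))$ to the libraries. The current probe is determined by the previous port, so this respects Definition 2.1.

**Algorithm 1: $\mathsf{Explore}_j(I,\mu)$.** The inputs are an interval $I$ of at most $B^j$ layers and a roll-in $\mu$ to its first layer.

1. If $j=0$, create a probe with roll-in $\mu$ and return it.
2. Split $I$ into at most $B$ consecutive pieces of length at most $B^{j-1}$. Let $\mathcal N$ be the result of $\mathsf{Explore}_{j-1}$ on the first piece with roll-in $\mu$.
3. For each further piece $I'$:
   - Let $Y_1$ be the exits of $\mathcal N$ and $\hat d^\star(y)=\max_\pi\hat d^\pi(y)$. Let $\Gamma_1$ contain one maximizer for each $y\in Y_1$.
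   - For rounds $r=1,2,\dots$, while $Y_r\neq\varnothing$:
     1. Install $\Gamma_r$, using one update per layer of $\mathcal N$. Set $\mathcal N_r=\mathsf{Explore}_{j-1}(I',\mu\circ\mathrm{unif}(\Gamma_r))$. This roll-in runs $\mu$ and then a uniformly chosen member of $\Gamma_r$.
     2. Let $E_r(y)$ be the largest probability of stopping in $\mathcal N_r$ after taking $y$, if $y$ were wired to the entry of $\mathcal N_r$.
     3. Start with $U_r=Y_r$ and an empty multiset $\Gamma_{r+1}$. While some $\pi$ has $\sum_{y\in U_r}\hat d^\pi(y)E_r(y)>4\lambda\eta_{j-1}$, add it to $\Gamma_{r+1}$ and delete from $U_r$ every $y$ with $\sum_{\pi'\in\Gamma_{r+1}}\hat d^{\pi'}(y)\ge\hat d^\star(y)$.
     4. Set $Y_{r+1}=Y_r\setminus U_r$.
   - Add all the networks $\mathcal N_r$ to $\mathcal N$, wiring $U_r$ to the entry of $\mathcal N_r$.
4. Return $\mathcal N$.

The algorithm aborts if a round $m+1$ begins or some $|\Gamma_r|$ exceeds $Z$. Every optimization over $\pi$ is tabular dynamic programming.

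**Extracting the covers.** NestEx first calls $\mathsf{Explore}_J$ on layers $1,\dots,H-1$. Then, for each $h\ge2$, it draws $n$ samples by choosing a uniform probe $v$ at layer $h-1$ and sampling $\mathbb Q_v$. It calls the oracle with the port as label and $(x',x')$ as input.

For each $i\in[S]$, it restricts the network to layers below $h$ and computes a policy $\pi_{h,i}$ maximizing
$$F_{h,i}(\pi)=\sum_{y:\,\hat p(y)>0}\hat d^\pi(y)\,\frac{\hat f(y\mid i,i)}{\hat p(y)}.$$
It returns $\Psi^{(h)}=\{\pi_{h,i}:i\in[S]\}$, with any single policy as $\Psi^{(1)}$. One more update per layer installs all of these policies.

### 3.3 Main Results

A learner *fails* on an MDP if, with probability at least $9/10$, its output for layer $H$ is not a $(1/4,1)$-policy cover. The output is then not a $(1/4,\varepsilon)$-policy cover for any $\varepsilon\le1$.

**Theorem 3.1 (Lower bound).** *Fix an integer $D\ge1$ and let $H$ be sufficiently large in terms of $D$. In each case below there is a family of tabular MDPs with horizon $H$ and $S,A\le H^{10}$, such that every learner with the stated resources fails on some member.*

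*(a) Budget $H^D$ and at most $H\exp\Big(\frac1{15}\sqrt{\frac{\log(2D)}{D}\log H}\Big)$ updates.*

*(b) Budget $H^{c_D\log H/\log\log H}$ and at most $H\log^DH$ updates, where $c_D>0$ depends only on $D$.*

**Theorem 3.2 (Upper bound).** *Let $\varepsilon,\delta\in(0,1)$ and $Q=Z\Lambda^J$. In any Block MDP with $\phi_\star\in\Phi$, with probability at least $1-\delta$, NestEx returns sets of at most $S$ policies such that*
$$\max_{\pi\in\Psi^{(h)}}d^\pi(s)\ge\max_\pi d^\pi(s)-\varepsilon/2\qquad\text{for all }h\text{ and }s\in\mathcal S_h .$$
*In particular, they are $(1/2,\varepsilon)$-policy covers. NestEx makes at most $H(JBm^J+1)$ updates and $H(m^J+1)$ oracle calls. It has capacity $Q^{O(1)}$ and uses $Q^{O(1)}\varepsilon^{-2}\log\frac{2|\Phi|}{\delta\varepsilon}$ episodes. Two choices of parameters give:*

*(a) For $m=J=\lceil\sqrt{\log H/\log\log H}\,\rceil$, there are $He^{O(\sqrt{\log H\log\log H})}$ updates and $Q=\mathrm{poly}(H,S,A)$.*

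*(b) For $m=1$ and $J=\lceil\log H/\log\log H\rceil$, there are $O(H\log^2H)$ updates and $Q=(SA)^{O(\log H/\log\log H)}$.*

Like MusIK, NestEx needs no reachability assumption.

### 3.4 Application to Reward-Based RL

Our hard instances have a goal state that can be reached with probability one. With reward $1$ at the goal, the proof of Theorem 3.1 also rules out finding a $3/4$-optimal policy.

Conversely, suppose rewards lie in $[0,1]$ and their means depend only on the latent state and action. MFR (Section 3.4) show that PSDP converts $(1/2,\varepsilon/(2SH^2))$-covers of size at most $S$ into an $\varepsilon$-optimal policy, using $\widetilde O(\mathrm{poly}(H,S,A)\log(|\Phi|/\delta)/\varepsilon^2)$ episodes. PSDP updates each layer once, so both of our bounds carry over to reward maximization.

## 4 Overview of Analysis

### 4.1 Key Analysis Tools: Tracks and Schedules

A *track* of length $L$ is a set of *arcs* $(t,h)$ with $1\le t\le h\le L$, no two sharing an endpoint. An arc represents a decision made at position $t$ and tested at position $h$. An arc $(t,t)$ is a *lock*. The *depth* of a track is the maximum, over $p$, of the number of arcs with $t\le p\le h$.

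A *schedule* $\sigma=(\sigma_1,\dots,\sigma_N)$ lists the updated positions in order. We write $\sigma(a,b]$ for the entries with index in $(a,b]$.

**Definition 4.1.** A schedule *$d$-passes* a track if there are integers $0\le\xi(1)\le\dots\le\xi(L+1)\le N$ such that fewer than $d$ arcs are stale at each position $p\le L+1$. An arc $(t,h)$ is *stale at $p$* if $h<p$ and $t$ does not occur in $\sigma(\xi(h),\xi(p)]$.

Think of $\xi(p)$ as the number of updates made before the learner first reaches $p$. A stale arc is a test whose decision has not been retrained since the test was discovered. The learner can survive a few stale arcs by luck, and $d$ is its tolerance.

**Proposition 4.2.** *Let $H,k,d,R$ be positive integers with*
$$R\le\binom dk\qquad\text{and}\qquad H\ge6(32Rd)^{8d}.\tag{2}$$
*There is a list of $H^2$ tracks, of a common length $L\le H/2$ and depth at most $k+1$, such that every schedule over $[H]$ with fewer than $RH/12$ entries $d$-passes at most $H^2/16$ of them.*

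The tracks are built recursively. We place many smaller hard tracks after an initial window, and draw one long arc from the window to the start of one of them. A short schedule cannot revisit the window often, so it has two options:

- Continue with the long arc stale. This lowers the tolerance from $d$ to $d-1$.
- Wait for the next visit to the window. The updates spent on subsequent tracks in the meantime are wasted and must be repeated.

The tracks under the long arc have one less unit of depth available. The number of updates per position at recursion level $j$ therefore obeys, up to small losses,
$$f_{j+1}(k,d)\ge\min\{f_j(k,d-1),\ f_j(k-1,d)+f_j(k,d)\}.$$
By Pascal's rule, $\binom{j-d}{k}$ makes the two terms equal. Appendix A makes this precise.

### 4.2 From Tracks to MDPs

Assume (2) and let $A=\lceil H^{1/k}\rceil$. Extend each track from Proposition 4.2 by $d$ *final locks* at positions $L+1,\dots,L+d$. Give each arc $e$ of each track a *key* $z_e:[A^2]\to[A]$. Only the keys are unknown to the learner.

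An episode picks a track uniformly and moves along it, one position per layer.

- At the start $t$ of an arc $e=(t,h)$, the state shows a fresh uniform *question* $i\in[A^2]$. The action $a$ is the answer.
- The pair $(i,a)$ is stored in the state through position $h$.
- On leaving $h$, the pair is erased. If $a\neq z_e(i)$, the agent moves to a dead state and remains dead.

An agent alive at layer $H$ is in the goal state. A policy that knows the keys reaches the goal surely.

A live state consists of the track, the position, the stored pairs and the current question, if any. Condition (2) gives $k\le d$ and $A\ge H^{1/k}\ge(32d)^8$. Hence
$$S\le H\big(H^2A^{3(k+1)}+1\big)\le H^{10}.$$

**Theorem 4.3.** *Under (2), every learner with budget $H^{d/(2k)}$ and fewer than $RH/12$ updates fails for some choice of keys.*

**Proof of Theorem 3.1.** For (a), take
$$k=\Big\lfloor\tfrac1{12}\sqrt{\log H/(D\log 2D)}\Big\rfloor,\qquad d=2Dk,\qquad R=(2D)^k\le\binom dk .$$
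Since $32Rd\le(2D)^{8k}$, we have $6(32Rd)^{8d}\le(2D)^{131Dk^2}\le H$. The budget in Theorem 4.3 is $H^D$, and $RH/12$ exceeds the stated number of updates for large $H$.

For (b), take $k=D+1$, $R=\lceil13\log^DH\rceil$ and $d=\lfloor\log H/(16k\log\log H)\rfloor$. For large $H$, we have $\binom dk\ge R$ and $32Rd\le\log^{D+2}H$. Thus $(32Rd)^{8d}\le H^{3/4}$, and (2) holds. ∎

### 4.3 Analysis of NestEx

**Lemma 4.4.** *On the event of Lemma C.1, NestEx never aborts, and every call to $\mathsf{Explore}_j$ returns a network with $\mathrm{stop}(\mathcal N)\le\eta_j$.*

Rolling in with $\mathrm{unif}(\Gamma_r)$ dilutes the best roll-in by a factor $|\Gamma_r|$, which may initially be $Z$. After one round, however, $E_r$ identifies the exits that still lead to unexplored states. The greedy step covers those exits with $\lambda$ times fewer policies. Thus $m$ rounds suffice, and each level loses a factor $4BmZ^{1/m}$ in place of $4BZ$. With $m=J$, the product of these losses is polynomial.

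## 5 Discussion

Almost all of MusIK's backward steps can be removed, but a superpolylogarithmic number per layer must remain. We have not closed the $\sqrt{\log\log H}$ gap in the exponent. The lower bound is asymptotic, with large constants, and its number of actions grows with $H$.

The lower bound counts changes to deployed rules. It bounds the number of model fits for methods such as MusIK and HOMER, where each update comes from a fit. It does not bound oracle calls in general: with $m=J=1$, NestEx makes only $2H$ calls and obtains its $O(H^2)$ updates by tabular planning.

## A Proofs for Tracks and Schedules

The symbols $J$ and $B$ are local to this appendix. Two facts follow directly from Definition 4.1.

- **(F1)** Passing is preserved by inserting entries, and by deleting entries outside the track's positions.
- **(F2)** Suppose $\xi$ witnesses that $\sigma$ $d$-passes a track containing a subtrack on positions $[p,p')$. Then $\sigma(\xi(p),\xi(p')]$ $d$-passes the subtrack. If an arc ending before $p$ is stale at $p'$, the same substring $(d-1)$-passes the subtrack, because that arc is stale throughout $[p,p']$.

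Fix $J,R\ge1$ and put $B=16RJ$. Define $u_0=\ell_0=1$ and
$$u_{j+1}=B^2(B-1)^2u_j,\qquad\ell_{j+1}=B^3\big(4Ru_j+B(\ell_j+1)\big).$$
Induction gives $\ell_j-u_j\ge j$. Moreover,
$$\frac{\ell_{j+1}}{u_{j+1}}=\Big(\frac B{B-1}\Big)^2\Big(\frac{\ell_j}{u_j}+\frac1{u_j}+\frac1{4J}\Big).$$
Since $\sum_j1/u_j\le1.01$, it follows that
$$\ell_J\le e^{2/15}(1+1.01+0.25)\,u_J\le3u_J\le3B^{4J}.\tag{3}$$

We define a distribution $\mathcal D_j(k)$ on tracks of length $\ell_j$ and depth at most $k+1$. If $j=0$ or $k=0$, every position is a lock. For $k\ge1$, a draw from $\mathcal D_{j+1}(k)$ concatenates $B^3$ independent *gadgets*, each built as follows.

1. Lay out a *window* of $4Ru_j$ positions, followed by $B$ *blocks* of length $\ell_j$. Insert one extra position $h_i$ just before block $i$.
2. Choose a window position $t$ and an index $b\in[B]$ uniformly and independently. Add the *long arc* $(t,h_b)$.
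3. Fill the blocks with independent tracks $\mathcal T_i$, drawn from $\mathcal D_j(k-1)$ for $i<b$ and from $\mathcal D_j(k)$ for $i\ge b$.

Let $g(r,k)=\min\{R,\binom rk\}$, where $\binom rk=0$ whenever $r<k$.

**Lemma A.1.** *Let $0\le j\le J$ and $k,d\ge0$. A fixed schedule with fewer than $u_j\,g(j-d,k)$ entries $d$-passes a draw from $\mathcal D_j(k)$ with probability at most $1/(2B)$.*

**Proof.** Nothing is $0$-passed, and the claim is vacuous if $d>j$. This covers $j=0$. If $k=0$ and $1\le d\le j$, more than $\ell_j-u_j\ge d$ locks are never updated. All of them are stale at the end, so the track is not passed.

For the step from $j$ to $j+1$, let $k,d\ge1$ and set
$$G=u_j\,g(j+1-d,k),\qquad F=u_j\,g(j-d,k-1),\qquad F'=u_j\,g(j-d,k).$$
We may assume $G\ge1$, which implies $F\ge1$. Pascal's rule gives $G\le F+F'$.

*Claim.* If $\sigma$ has fewer than $(B-1)G$ entries in a gadget, it fails to $d$-pass that gadget with probability at least $1/(4B)$.

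Set $\tau_0=0$. Let $\tau_i$ be the index of the $F$-th entry in block $i$ after index $\tau_{i-1}$, or $\infty$ if there is none. Call a block *light* if it has fewer than $G$ entries, and let $b_1<\dots<b_r$ be the light blocks. The $\lfloor r/2\rfloor$ substrings
$$\sigma(\tau_{b_1-1},\tau_{b_2}],\quad\sigma(\tau_{b_3-1},\tau_{b_4}],\quad\dots$$
are disjoint. If each contained at least $2Ru_j\ge2G$ window entries, the gadget would have at least $(B-r)G+(r-1)G=(B-1)G$ entries. So there are light blocks $b<b'$ such that more than half the window positions are absent from $\sigma(\tau_{b-1},\tau_{b'}]$.

These indices depend only on $\sigma$. With probability at least $1/(2B)$, the long arc is $(t,h_b)$ for one of the absent positions $t$. Condition on such an arc. By induction and (F1), each of the following statements fails with probability at most $1/(2B)$.

1. For a given $i<b$, the substring $\sigma(\tau_{i-1},\tau_i-1]$ does not $d$-pass $\mathcal T_i$. It has fewer than $F$ entries in that block.
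2. The schedule $\sigma$ does not $(d-1)$-pass $\mathcal T_b$. It has fewer than $G=u_j\,g(j-(d-1),k)$ entries there.
3. If $\tau_{b'}<\infty$, then $\sigma(\tau_{b'},\infty]$ does not $d$-pass $\mathcal T_{b'}$. It has fewer than $G-F\le F'$ entries there.

There are at most $B$ statements, so all hold with probability at least $1/2$. Suppose they hold and that $\xi$ witnesses that $\sigma$ $d$-passes the gadget.

By statement 1, (F1) and (F2), the inequality $\xi(h_i)\ge\tau_{i-1}$ implies $\xi(h_{i+1})\ge\tau_i$ for each $i<b$. Hence $\xi(h_b)\ge\tau_{b-1}$. By statement 2, the long arc is not stale at $h_{b+1}$, so $t$ occurs in $\sigma(\xi(h_b),\xi(h_{b+1})]$. The choice of $t$ forces $\xi(h_{b+1})>\tau_{b'}$. Applying (F2) to block $b'$ now contradicts statement 3. This proves the claim.

Finally, suppose $\sigma$ has fewer than $u_{j+1}\,g(j+1-d,k)=(B^3-B^2)(B-1)G$ entries. Then the claim applies to at least $B^2$ gadgets. By independence, all of them are passed with probability at most $e^{-B/4}\le1/(2B)$, since $B\ge16$. ∎

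**Proof of Proposition 4.2.** Take $J=2d$, so that $B=32Rd$ and $g(J-d,k)=R$. By (2) and (3), $\ell_J\le H/2$. Concatenate $\lfloor H/(2\ell_J)\rfloor$ independent draws from $\mathcal D_J(k)$, obtaining a track of length $L\in[H/4,H/2]$.

A schedule with fewer than $RH/12\le RL/3$ entries has fewer than $R\ell_J/3\le Ru_J$ entries in one of these draws. By Lemma A.1, it $d$-passes the track with probability at most $1/64$.

We finish with a union bound over schedules, a counting device familiar from universal traversal sequences (Aleliunas et al., 1979). Draw $H^2$ such tracks independently. By Hoeffding's inequality, a fixed short schedule passes more than $H^2/16$ of them with probability at most $e^{-H^2/250}$. There are at most $(H+1)^{RH/12}$ short schedules. Since $R\le H^{1/8}$ and $H\ge2^{40}$, the product of these two quantities is less than one. ∎

## B Proofs for Tabular MDPs

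**Proof of Theorem 4.3.** Draw all keys independently and uniformly. Let $n=H^{d/(2k)}\le A^{d/2}$ be the budget, and recall that $A\ge(32d)^8$.

Call an arc $e=(t,h)$ *hard* in an episode if every rule in library $t$ answers a uniform question of $e$ correctly with probability at most $2/A$, for every value of the other stored pairs.

**Step 1: Arcs are hard when discovered.** Fix all randomness except $z_e$. The interaction does not depend on $z_e$ until an episode first arrives alive at $h$ on the track of $e$. Whether this happens, and library $t$ in that episode, are therefore independent of $z_e$.

Fix a rule in that library and a value of the other stored pairs. The rule's success probabilities on the $A^2$ questions are independent variables in $[0,1]$, each of mean $1/A$. By the Chernoff bound, their sum exceeds $2A$ with probability at most $e^{-A/3}$.

There are at most $S$ choices of an arc and stored pairs, and at most $n$ rules for each. So, except with probability
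$$nSe^{-A/3}\le A^{11d}e^{-A/3}\le1/100,$$
every arc is hard in the first episode that reaches its test.

**Step 2: No episode survives $d$ hard arcs.** Condition on the keys, the earlier episodes, the current libraries and the current track. Consider the first $d$ hard arcs of the track in order of test position, if there are that many.

At the start of each such arc, the rule and the other stored pairs are determined before the question is drawn. All $d$ answers are therefore correct with probability at most $(2/A)^d$. The probability that this happens in any episode is at most $n(2/A)^d\le1/100$.

**Step 3: Few tracks are finished.** Assume neither exceptional event occurs, and let $\sigma$ be the learner's sequence of updates. Call a track *finished* if some episode reaches position $L+1$ on it alive. For a finished track, let $\xi(p)$ count the updates made before the first episode that reaches $p$ on it alive.

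If $(t,h)$ is stale at $p$, library $t$ is unchanged between the first arrivals at $h$ and at $p$. By Step 1, the arc is hard in the episode that first reaches $p$. That episode survives every test before $p$, so by Step 2 fewer than $d$ arcs are stale at $p$.

Thus $\sigma$ $d$-passes every finished track. Proposition 4.2 holds for all short schedules at once, including this adaptively chosen one. At most a $1/16$ fraction of the tracks is therefore finished.

**Step 4: The output is not a cover.** Given the learner's transcript and output, the keys of the final locks on unfinished tracks remain uniform and independent of all other keys. Averaged over them, any output policy passes the final locks of such a track with probability at most $A^{-d}$.

Sum, over the output policies, the probability of reaching the goal through an unfinished track. This sum has expectation at most $nA^{-d}\le1/100$, so it is below $1/8$ except with probability $8/100$.

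Hence, with probability at least $9/10$, every output policy reaches the goal with probability less than $1/16+1/8<1/4$. By averaging, the same holds for some fixed choice of keys. The goal can be reached surely, so the learner fails. ∎

## C Proofs for Block MDPs

We return to the notation of Section 3.2 and set
$$\theta=\frac1{8\Lambda}\le\frac1{32},\qquad\zeta=\frac{\theta\gamma}{2A}\le\frac{\eta_0}{64}.$$
For a port $y$ of probe $v$, let $p(y)=\mathbb Q_v[y]$ and let $P_y$ be the law of $x'$ given $y$. Write $P_y(s)=P_y[\phi_\star(x')=s]$.

The abort rule ensures that each layer lies in at most $m^{J-j}$ calls to $\mathsf{Explore}_j$. In particular, each layer has at most $M$ probes.

### C.1 Statistical Guarantees

**Lemma C.1.** *For a suitable $n=Z^{O(1)}\zeta^{-2}\log\frac{|\Phi|}{\delta\zeta}$, the following hold with probability at least $1-\delta$.*

- **(G1)** *For each probe $v$ there are latent states $s_{v,i}$ such that*
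$$\mathrm{err}_v(x):=\max_a\mathrm{TV}\big(T(\cdot\mid\phi_\star(x),a),\,T(\cdot\mid s_{v,\phi_v(x)},a)\big)$$
*has mean at most $\zeta$ under $\rho_v$, and under $\rho'_u$ for every earlier probe $u$ at the preceding layer.*
- **(G2)** *For each $v$ and $\psi\in\Phi$, the laws of $(\phi_v(x),a,\psi(x'))$ under $\widehat{\mathbb Q}_v$ and $\mathbb Q_v$ are within $\zeta$ in $\ell_1$.*
- **(G3)** *In the final regression for layer $h$, each $s\in\mathcal S_h$ has an index $i$ and a number $\beta_s\ge0$ with $\sum_y|\beta_s\hat f(y\mid i,i)-p(y)P_y(s)|\le\zeta$.*

**Proof.** Each dataset is i.i.d. given the past, and there are $O(HM)$ datasets. We treat each separately and take a union bound. Property (G2) follows from Hoeffding's inequality and a union bound over cells and $\psi$.

*Proof of (G1).* Let $\rho'(s')$ be the probability of the next latent state $s'$ under $\bar\rho$ and a uniform action. Define a vector indexed by labels:
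$$w_{s,s'}(a)=T(s'\mid s,a)/A,\qquad w_{s,s'}(\perp)=\rho'(s').$$
The latent pair and the label have joint law $\frac12\bar\rho(s)w_{s,s'}(\cdot)$. Given these, the two observations are independent emissions. So (1) applies with $f_\star(\cdot\mid s,s')=w_{s,s'}/\|w_{s,s'}\|_1$.

Let $\bar\rho(s,i)$ be the probability under $\bar\rho$ that $\phi_\star(x)=s$ and $\phi_v(x)=i$. Choose $s_{v,i}$ to maximize $\bar\rho(\cdot,i)$. Fix $s,i$ with $\kappa:=\bar\rho(s,i)>0$, and fix $s'$ with $\rho'(s')>0$. Other values of $s'$ cannot be reached from $s$ or $s_{v,i}$.

Put $w=w_{s,s'}$ and $\bar w=w_{s_{v,i},s'}$. Let $W_-\le W_+$ be their $\ell_1$ norms in increasing order. As in MFR's analysis, consider the most likely value of $\phi_v$ on emissions of $s'$, which has probability at least $1/S$. Comparing both normalized vectors with $\hat f$ at $i$ and this value, (1) gives
$$\Delta:=\Big\|\sqrt{w/\|w\|_1}-\sqrt{\bar w/\|\bar w\|_1}\Big\|_2\le2\varepsilon_{\rm stat}\sqrt{\frac{2S}{\kappa W_-}} .$$
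The $\perp$ coordinate yields $\sqrt{W_+}-\sqrt{W_-}\le\Delta\sqrt{W_-W_+/\rho'(s')}$.

Both $s$ and $s_{v,i}$ have mass at least $\kappa$, so $\rho'(s')\ge\kappa(W_+-\rho'(s'))$. Therefore $\rho'(s')\le W_+\le2\rho'(s')/\kappa$. Combining these bounds,
$$\|\sqrt w-\sqrt{\bar w}\|_2\le\Delta\sqrt{W_-}+\sqrt{W_+}-\sqrt{W_-}\le2\Delta\sqrt{\frac{W_-W_+}{\rho'(s')}}\le\frac{8\sqrt S\,\varepsilon_{\rm stat}}\kappa .$$
It follows that $|T(s'\mid s,a)-T(s'\mid s_{v,i},a)|\le16\sqrt{AS}\,\varepsilon_{\rm stat}/\kappa$ for every $a$. Summing over $s'$ and averaging over $(s,i)$ gives
$$\mathbb E_{\bar\rho}\,\mathrm{err}_v\le8S^3\sqrt{AS}\,\varepsilon_{\rm stat}.$$
Each component of $\bar\rho$ has weight at least $1/(M+1)$, which proves (G1) for the stated $n$.

*Proof of (G3).* Let $\beta_s=\sum_yp(y)P_y(s)\le M$, and assume $\beta_s>0$, since otherwise the claim is trivial. In the final dataset, $s$ has probability at least $\beta_s/M$. Given any emission of $s$, the label has law $p(y)P_y(s)/\beta_s$.

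Let $i$ be the most likely value of the fitted decoder on $s$. For distributions, $\|f-f'\|_1\le2\|\sqrt f-\sqrt{f'}\|_2$. Hence (1) bounds the sum in (G3) by $2\sqrt{\beta_sMS}\,\varepsilon_{\rm stat}\le\zeta$. ∎

We assume (G1)–(G3) from now on.

### C.2 Simulation Lemma

For $y=(v,i,a)$, write $b(y)=b(v,i)$. The model can take this port only if $\hat\rho_v(i)>\gamma$. For such a port, (G2) gives $Ap(y)\ge\hat\rho_v(i)/2$, and hence
$$\zeta/p(y)\le\theta\,b(y).\tag{4}$$
In particular, $\hat p(y)\ge p(y)/2$.

Fix a network $\mathcal N$ with entry $v_0$, and any policy, possibly depending on the history of observations within $\mathcal N$. We compare two processes. Both follow the wiring, stop with the probabilities $b$, and include one further observation after the exit.

- The *real process* starts from $\rho_{v_0}$ and uses the true transitions.
- The *lifted model* draws indices as in the tabular model and attaches an observation to each. It first draws $i\sim\hat\rho_{v_0}$ and $x\sim\rho_{v_0}(\cdot\mid\phi_{v_0}=i)$. After a port $y$, it draws $i'\sim\hat T_\psi(\cdot\mid y)$ and $x'\sim P_y(\cdot\mid\psi=i')$. Here $\psi$ is the next probe's decoder, or any chosen member of $\Phi$ at the exits. Call this law of $x'$ $\hat P_y$.

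The conditional laws exist almost surely, because observed cells have positive probability. The indices in the lifted model follow the tabular model under some randomized, history-dependent policy. Its stopping probability is thus at most $\mathrm{stop}(\mathcal N)$. We extend $\hat d^\pi$ to such policies through the lifted model.

**Lemma C.2.** *The two processes are within $3\zeta+4\theta\,\mathrm{stop}(\mathcal N)$ in total variation.*

**Proof.** Let $y=(v,i,a)$ be a port that can be taken. By (G2),
$$\mathrm{TV}(\hat P_y,P_y)\le\zeta/p(y).\tag{5}$$
By (G1) and convexity, $P_y$ is within $\zeta/p(y)$ of the next-observation law from $(s_{v,i},a)$. So at an observation $x$ with $\phi_v(x)=i$, the two processes' transition laws differ by at most $\mathrm{err}_v(x)+2\zeta/p(y)$.

If $y$ is wired to $v'$, then $v'$ was created after $v$. Since $P_y\le\rho_v'/p(y)$ as measures, (G1) and (5) give
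$$\mathbb E_{\hat P_y}\,\mathrm{err}_{v'}\le2\zeta/p(y).$$
The initial laws differ by at most $\zeta$, and the first error term has mean at most $2\zeta$ in the lifted model.

Couple the processes step by step and sum the one-step distances under the lifted model. Charge each later term $\mathrm{err}_{v'}$ to the preceding port. By (4), the total is at most
$$3\zeta+\mathbb E\sum_{y\text{ taken}}\frac{4\zeta}{p(y)}\le3\zeta+4\theta\,\mathbb E\sum_{(v,i)\text{ visited}}b(v,i).$$
The last expectation is the lifted model's stopping probability. ∎

### C.3 Proof of Lemma 4.4

We use induction on $j$. A single probe has stopping probability $\sum_i\hat\rho_v(i)b(v,i)\le S\gamma=\eta_0$.

Let $j\ge1$ and write $\eta=\eta_{j-1}$. We show that each of the at most $B$ pieces adds at most $4m\lambda\eta$ to $\mathrm{stop}(\mathcal N)$. This keeps $\mathrm{stop}(\mathcal N)\le\Lambda\eta=\eta_j$ throughout. The first piece contributes at most $\eta$.

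Consider round $r$ for a later piece. Let $v$ be the entry of $\mathcal N_r$, and let $V(i)\in[0,1]$ be the largest stopping probability in $\mathcal N_r$ from $(v,i)$. By induction and (G2), $\mathbb E_{\rho_v}V(\phi_v(x))\le\eta+\zeta$.

The law $\rho_v$ arises by running $\mathrm{unif}(\Gamma_r)$ through $\mathcal N$ without stops. It therefore dominates the law of the final observation on unstopped runs of the real process. Lemma C.2, with $\psi=\phi_v$ at the exits, gives
$$\frac1{|\Gamma_r|}\sum_{\pi\in\Gamma_r}\sum_y\hat d^\pi(y)E_r(y)\le\eta+4\zeta+4\theta\Lambda\eta\le2\eta .$$
By construction, $\sum_{\pi\in\Gamma_r}\hat d^\pi(y)\ge\hat d^\star(y)$ for every $y\in Y_r$. Hence
$$\sum_{y\in Y_r}\hat d^\star(y)E_r(y)\le2\eta|\Gamma_r|.\tag{6}$$

In the greedy step, an exit $y$ collects total mass at most $2\hat d^\star(y)$ from the policies added while it lies in $U_r$. Each added policy collects more than $4\lambda\eta$ when these masses are weighted by $E_r$. Together with (6), this gives $|\Gamma_{r+1}|<|\Gamma_r|/\lambda$.

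Since $|\Gamma_1|\le Z=\lambda^m$, the multiset $\Gamma_{r+1}$ is empty for some $r\le m$. In that round $U_r=Y_r$, so the loop ends without aborting. The sets $U_r$ partition the exits.

Attaching the networks increases $\mathrm{stop}(\mathcal N)$ by at most
$$\sum_r\max_\pi\sum_{y\in U_r}\hat d^\pi(y)E_r(y)\le4m\lambda\eta,$$
by the termination condition of the greedy step. ∎

### C.4 Proof of Theorem 3.2

**Coverage.** Fix $h\ge2$ and $s\in\mathcal S_h$, and take $i$ and $\beta_s$ from (G3). Restrict the final network to layers below $h$. Its stopping probability is at most $\eta_J=\varepsilon/8$.

For every exit that can be taken, (G2), (G3) and (4) give
$$\Big|\beta_s\frac{\hat f(y\mid i,i)}{\hat p(y)}-P_y(s)\Big|\le\frac{2\zeta}{\hat p(y)}\le4\theta\,b(y).$$
For any policy $\pi$, we have $\sum_y\hat d^\pi(y)b(y)\le\eta_J$. Using (4) and (5), $\beta_sF_{h,i}(\pi)$ is therefore within $5\theta\eta_J$ of the probability that the lifted model ends in $s$.

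In the real process, $d^\pi(s)$ lies between the probability of ending in $s$ and the probability of ending in $s$ or stopping. Lemma C.2 now yields
$$|d^\pi(s)-\beta_sF_{h,i}(\pi)|\le\eta_J+3\zeta+9\theta\eta_J\le2\eta_J .$$
The policy $\pi_{h,i}$ maximizes $F_{h,i}$ over all policies, since history dependence does not help in a tabular model. Thus
$$d^{\pi_{h,i}}(s)\ge\max_\pi d^\pi(s)-4\eta_J=\max_\pi d^\pi(s)-\varepsilon/2 .$$

**Resources.** Apart from its recursive calls, a call to $\mathsf{Explore}_j$ with $j\ge1$ updates each of its layers at most $Bm$ times. Including the final installation, each layer is updated at most
$$\sum_{j=1}^JBm\cdot m^{J-j}+1\le JBm^J+1$$
times.

Libraries start with the uniform rule and never discard rules. Each update adds at most $M\max\{Z,SH\}$ rules, so the capacity is $Q^{O(1)}$. There is one oracle call per probe and at most one further call per layer.

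The algorithm uses at most $4HMn$ episodes, and $1/\zeta=128SA\Lambda^{J+1}/\varepsilon$. This gives the stated sample bound. Finally, parts (a) and (b) follow from $B\le2H^{1/J}$ and $\Lambda^J\le(8m)^JHZ^{J/m}$. ∎
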